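# Facets with Any Fixed Right-Hand Side for the Time-Indexed Formulation of Single-Machine Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van den Akker, Van Hoesel, and Savelsbergh characterized the facet inducing inequalities with integral coefficients and right-hand side 1 or 2 for the time-indexed polytope of partial single-machine schedules. We give a characterization for every right-hand side $k$. Each such inequality is generated, through an explicit formula, by a table with at most $2^k-1$ special jobs and $2^{k+1}-2$ time points, and both numbers are best possible. A maximal inequality is facet inducing exactly when a homogeneous linear system in at most $2^k-2$ unknowns has only the zero solution. For fixed $k$, the largest number of these facets over all instances with $n\ge 2^k$ jobs and sufficiently large horizon $T$ is $\Theta(n^{2^k-1}T^{2^{k+1}-2})$; here the horizon need not accommodate all jobs. For fixed $k$, the facets can be separated in time polynomial in $n$ and $T$. Under an explicit condition on the horizon, the characterization extends to the polytope of complete schedules.

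**Key words:** scheduling, time-indexed formulation, facet inducing inequalities, separation, set-pair systems.

## 1 Introduction

Time-indexed formulations give strong bounds for nonpreemptive scheduling problems, and their facets have been studied for over thirty years. Sousa and Wolsey [1992] introduced three classes of valid inequalities for the single-machine case. Crama and Spieksma [1996] found facets with various right-hand sides for jobs of equal length. Van den Akker, Van Hoesel, and Savelsbergh [1999] determined all facets with right-hand side 1 or 2 of the polytope of partial schedules. Waterer, Johnson, Nobili, and Savelsbergh [2002] identified these as the maximal clique inequalities and the lifted 5-hole inequalities of the conflict graph. To our knowledge, neither a characterization nor a polynomial bound on the number of facets has been available for any right-hand side larger than 2.

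In the description of Van den Akker et al., a facet with right-hand side 1 is specified by one job and two time periods. A facet with right-hand side 2 is specified by at most three jobs and six time periods. We show that these are the first two cases of a general law: right-hand side $k$ requires at most $2^k-1$ jobs and $2^{k+1}-2$ time points, and some facets require that many.

Section 2 fixes the notation. Section 3 derives the structure of the facets and a necessary and sufficient facet condition (Theorem 3), and treats complete schedules when the horizon is long enough (Theorem 4). Section 4 constructs facets that attain both bounds (Theorem 5). Section 5 gives polynomial separation for fixed $k$, and Section 6 discusses related work.

## 2 Problem formulation

We are given a set $J$ of $n$ jobs with positive integral processing times $p_j$, and an integral horizon $T\ge p_{\max}=\max_j p_j$. Except in Section 3.4, we do not assume that $T\ge\sum_j p_j$. For $s=0,\dots,T-p_j$, the binary variable $x_{js}$ indicates that job $j$ is processed from time $s$ to time $s+p_j$. We identify this variable with the pair $v=(j,s)$, and write $N$ for the number of variables. The constraints are

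$$\sum_s x_{js}\le 1\qquad (j\in J), \tag{1}$$

$$\sum_{(j,s):\ s<t\le s+p_j} x_{js}\le 1\qquad (t=1,\dots,T). \tag{2}$$

The convex hull $P_{S^*}$ of the binary solutions is full-dimensional. Its face $P_S$, on which all constraints (1) hold with equality, is the polytope of *complete* schedules.

A *sequence* is a set of variables that satisfies (2), that is, whose time intervals do not overlap. For $Z\subseteq J$, a *$Z$-sequence* is a sequence in which each job of $Z$ occurs at most once. A *schedule* is a $J$-sequence. The *weight* of a set $S$ of variables under a vector $a$ is $a(S)=\sum_{v\in S}a_v$.

Apart from the nonnegativity constraints, all facets of $P_{S^*}$ have nonnegative coefficients and a positive right-hand side [Hammer, Johnson, and Peled 1975]. Throughout, therefore, **an inequality $ax\le k$ has nonnegative integral coefficients and an integral right-hand side $k\ge1$.** Unless stated otherwise, "valid" and "facet" refer to $P_{S^*}$.

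A schedule is *tight* if its weight is $k$. A valid inequality is *maximal* if every variable belongs to a tight schedule, or equivalently, if no coefficient can be increased without losing validity. Facet inducing inequalities are maximal. A valid inequality is facet inducing if and only if the tight schedules span $\mathbb R^N$. We often use that a set of weight at least $w$ has a subset of weight at least $w$ with at most $w$ variables, all with positive coefficients.

We need two known results. The first is the skew version of a theorem of Bollobás [1965]. For the second, let $P(K)$ be the convex hull of the schedules contained in a set $K$ of variables.

**Lemma 1** [Frankl 1982, Kalai 1984] *Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ be sets with $|A_i|\le\alpha$, $|B_i|\le\beta$, and $A_i\cap B_i=\emptyset$ for all $i$, and with $A_i\cap B_{i'}\ne\emptyset$ for $i<i'$. Then $m\le\binom{\alpha+\beta}{\alpha}$.* □

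**Lemma 2** [Padberg 1973; see also Nemhauser and Wolsey 1988] *Let $ax\le k$ be facet inducing for $P(K)$ and let $v\notin K$. Giving $v$ the coefficient $k-\max\{a(S)\mid S\subseteq K,\ S\cup\{v\}\text{ a schedule}\}$ yields a facet inducing inequality for $P(K\cup\{v\})$.* □

Repeated application of Lemma 2 is called *sequential lifting*.

## 3 Facet inducing inequalities with right-hand side $k$

We first bound the number of jobs whose identity matters, and then the number of time points that matter. After that we decide which of the resulting inequalities induce facets.

### 3.1 The special jobs

Let $ax\le k$ be valid. A *witness* for job $j$ is a sequence of weight greater than $k$ in which $j$ occurs exactly twice and every other job at most once. A job with a witness is called *critical*.

**Property 1** *A valid inequality $ax\le k$ has at most $2^k-1$ critical jobs.*

**Proof.** For each critical job $j$, choose a witness in which the first occurrence of $j$ finishes as early as possible, say at time $\tau_j$. Subject to this, choose it with as few variables as possible. All its coefficients are positive. Indeed, deleting a variable with coefficient zero would leave either a smaller witness or a schedule of weight greater than $k$.

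Let $L_j$ be the part of the witness that finishes by $\tau_j$, and let $R_j$ be the rest. Both are schedules, so $w_j=a(L_j)$ lies in $\{1,\dots,k\}$. We have $|L_j|\le w_j$. We also have $|R_j|\le k+1-w_j$, since otherwise a variable of $R_j$ not belonging to job $j$ could be deleted. Let $A_j$ be the set of jobs in $L_j$, and let $B_j$ be the set of jobs other than $j$ in $R_j$. Then $|A_j|\le w_j$, $|B_j|\le k-w_j$, and $A_j\cap B_j=\emptyset$.

Let $i\ne j$ be critical, with $w_i=w_j$ and $\tau_i\le\tau_j$. Then $L_i\cup R_j$ is a sequence of weight greater than $k$, so $L_i$ and $R_j$ have a job in common. Suppose $j$ is their only common job. Then $L_i\cup R_j$ is a witness for $j$. The last job of $L_i$ is $i$, so the first occurrence of $j$ finishes before $\tau_i\le\tau_j$, contrary to the choice of $\tau_j$. Hence $A_i\cap B_j\ne\emptyset$.

Order the jobs with $w_j=w$ by $\tau_j$. By Lemma 1 there are at most $\binom kw$ of them, and $\sum_{w=1}^k\binom kw=2^k-1$. □

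Property 1 concerns a single repetition of a single job. To handle arbitrary repetitions, we apply it to a larger instance.

**Theorem 1** *For every valid inequality $ax\le k$ there is a set $Z$ of at most $2^k-1$ jobs such that every $Z$-sequence has weight at most $k$. In other words, the inequality stays valid when the constraints (1) are dropped for all jobs outside $Z$.*

**Proof.** Add $k+1$ copies of each job to the instance. Give the new variables coefficient zero, and then increase coefficients until the inequality is maximal for the enlarged instance. Call the result $\bar ax\le k$. Let $Z$ be the set of original jobs that are critical for $\bar a$. By Property 1, $|Z|\le 2^k-1$.

Let $j\in J\setminus Z$, let $j'$ be a copy of $j$, and let $s$ be a start time. By maximality, $(j',s)$ belongs to a tight schedule. Replace $(j',s)$ by $(j,s)$. The result is a sequence in which $j$ occurs at most twice and every other job at most once. Since $j$ is not critical, its weight is at most $k$. Hence $a_{js}\le\bar a_{js}\le\bar a_{j's}$.

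Now suppose some $Z$-sequence of the original instance has $a$-weight greater than $k$. We may assume it has at most $k+1$ variables. Replace each occurrence of a job outside $Z$ by a copy of that job with the same start time, using a different copy each time. This gives a schedule of $\bar a$-weight greater than $k$, a contradiction. □

### 3.2 The time points

A *table* consists of a set $Z\subseteq J$ of *special jobs* and a set of *rows* $(A,w,\tau)$, where $A\subseteq Z$, $w\in\{1,\dots,k\}$, and $\tau\in\{1,\dots,T\}$. A row may be read as saying that weight $w$ can be collected by time $\tau$ using only the special jobs in $A$. We impose no consistency conditions on the rows. For $C\subseteq Z$, put

$$\mu(t,C)=\max\{w\mid (A,w,\tau)\text{ is a row},\ \tau\le t,\ A\cap C=\emptyset\},$$

where the maximum of the empty set is 0. The function $\mu$ is nondecreasing in $t$ and nonincreasing in $C$. Write $C+j$ for $C\cup\{j\}$ if $j\in Z$, and for $C$ otherwise. The *inequality of the table* is $ax\le k$, where

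$$a_{js}=\min\big\{\mu(s+p_j,C)-\mu(s,C+j)\ \big|\ C\subseteq Z\setminus\{j\},\ \ \mu(s+p_j,C)+|C|\le k\big\}. \tag{3}$$

The set $C=\emptyset$ always qualifies, so $a_{js}\in\{0,\dots,k\}$. For a job outside $Z$, the coefficient depends only on its start and completion times. We call a table *small* if it has at most $2^k-1$ special jobs and at most $2^{k+1}-2$ rows.

**Example 1** Let $k=1$ and $Z=\{1\}$, with rows $(\{1\},1,l)$ and $(\emptyset,1,u)$, where $l\le u$. By (3), $a_{1s}=1$ exactly when $l-p_1\le s<u$. For $j\ne1$, $a_{js}=1$ exactly when $u-p_j\le s<l$. These are the inequalities with right-hand side 1 of Sousa and Wolsey [1992] and Van den Akker et al. [1999].

**Property 2** *The inequality of any table is satisfied by all $Z$-sequences. In particular, it is valid.*

**Proof.** Take a $Z$-sequence and delete its variables with coefficient zero. Let $v_1,\dots,v_m$ be the remaining variables in order of time, with $v_i=(j_i,s_i)$. Let $t_i$ be the completion time of $v_i$, let $t_0=0$, and put $C_i=Z\cap\{j_{i+1},\dots,j_m\}$. We prove by downward induction on $i$ that

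$$\mu(t_i,C_i)+\sum_{h>i}a_{v_h}\le k. \tag{4}$$

This is clear for $i=m$. Suppose it holds for some $i\ge1$. Since $|C_i|\le m-i\le\sum_{h>i}a_{v_h}$ and $j_i\notin C_i$, the set $C_i$ qualifies in (3) for $v_i$. As $C_i+j_i=C_{i-1}$ and $t_{i-1}\le s_i$, we obtain

$$a_{v_i}\le\mu(t_i,C_i)-\mu(t_{i-1},C_{i-1}).$$

This gives (4) for $i-1$. The case $i=0$ proves the property. □

**Theorem 2** *For every valid inequality $ax\le k$ there is a small table whose inequality $a'x\le k$ satisfies $a'\ge a$. Its time points can be chosen among the completion times of the variables $v$ with $a_v>0$. In particular, every maximal inequality is the inequality of a small table.*

**Proof.** Take $Z$ from Theorem 1. Fix $w\in\{1,\dots,k\}$. Let $\mathcal F_w$ be the family of $Z$-sequences of weight at least $w$ that consist of at most $w$ variables, all with positive coefficients. Order $\mathcal F_w$ by completion time, breaking ties arbitrarily. For every $C\subseteq Z$ with $|C|\le k+1-w$, select the first member of $\mathcal F_w$ that contains no job of $C$, if there is one. For each selected sequence create the row $(A,w,\tau)$, where $A$ is its set of jobs from $Z$ and $\tau$ is its completion time.

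List the distinct selected sequences in order. Let $A_i$ be the set in the row of the $i$th sequence, and let $C_i$ be a set for which that sequence was selected. Then $A_i\cap C_i=\emptyset$, and $A_i\cap C_{i'}\ne\emptyset$ for $i<i'$. By Lemma 1, there are at most $\binom{k+1}{w}$ rows with this $w$. Since $\sum_{w=1}^k\binom{k+1}{w}=2^{k+1}-2$, the table is small.

Let $\lambda(t,C)$ be the largest weight of a $Z$-sequence that finishes by time $t$ and contains no job of $C$. Then $\mu(t,C)\le\lambda(t,C)\le k$. We claim that

$$\mu(t,C)+|C|\le k\quad\Longrightarrow\quad\mu(t,C)=\lambda(t,C). \tag{5}$$

Otherwise $w=\mu(t,C)+1$ satisfies $w\le\lambda(t,C)$ and $|C|\le k+1-w$. A sequence attaining $\lambda(t,C)$ contains a member of $\mathcal F_w$. The member selected for $C$ therefore finishes by time $t$. Hence $\mu(t,C)\ge w$, a contradiction.

Let $C$ qualify in (3) for $(j,s)$. Appending $(j,s)$ to a sequence that attains $\lambda(s,C+j)$ gives a $Z$-sequence without jobs of $C$. By (5),

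$$\mu(s+p_j,C)=\lambda(s+p_j,C)\ge\lambda(s,C+j)+a_{js}\ge\mu(s,C+j)+a_{js}.$$

Hence $a'\ge a$. Since $a'x\le k$ is valid by Property 2, we have $a'=a$ whenever $ax\le k$ is maximal. □

### 3.3 The facet condition

Let $ax\le k$ be maximal. Call a tight schedule *reduced* if all its coefficients are positive. Let $S=\{v_1,\dots,v_m\}$ be such a schedule, listed in order of time, and write $R_i=\{v_{i+1},\dots,v_m\}$. The sets $R_i$ with $0<i<m$ are called *tails*.

Fix a linear order of all schedules in which completion times are nondecreasing. The *head* $h(R)$ of a tail $R$ is the first schedule $L$ that finishes no later than $R$ starts and for which $L\cup R$ is a reduced tight schedule. Let $H$ be the set of all heads, taken over all tails of all reduced tight schedules.

**Property 3** $|H|\le2^k-2$.

**Proof.** Each head has a weight $w\in\{1,\dots,k-1\}$. List the heads of weight $w$ in order, and choose for each a tail to which it belongs. The head has at most $w$ jobs, the tail has at most $k-w$ jobs, and these two job sets are disjoint. An earlier head finishes before the tail of a later head starts. It must share a job with that tail, since otherwise it would have been preferred. Lemma 1 gives $|H|\le\sum_{w=1}^{k-1}\binom kw=2^k-2$. □

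Introduce an extra node $*$, and set $h(R_0)=h(R_m)=*$. Each reduced tight schedule then defines a closed walk on $H\cup\{*\}$. Its $i$th arc runs from $h(R_{i-1})$ to $h(R_i)$ and has *label* $v_i$. The *exchange system* has one unknown $y_h$ for each $h\in H$, with $y_*=0$. Its equations are

$$y_h-y_g=y_{h'}-y_{g'}\qquad\text{whenever the arcs }(g,h)\text{ and }(g',h')\text{ have the same label.} \tag{6}$$

**Theorem 3** *An inequality $ax\le k$ is facet inducing for $P_{S^*}$ if and only if*

(a) *it is the inequality (3) of a table with at most $2^k-1$ special jobs and at most $2^{k+1}-2$ rows;*

(b) *it is maximal; and*

(c) *its exchange system (6), which has at most $2^k-2$ unknowns, has only the zero solution.*

**Proof.** A facet inducing inequality satisfies (b), and hence (a) by Theorem 2. Conversely, (a) implies validity by Property 2. It remains to show that a maximal inequality is facet inducing exactly when (c) holds. Let

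$$\mathcal D=\{d\in\mathbb R^N\mid d(S)=0\text{ for all tight schedules }S\}.$$

We show that $\mathcal D$ is isomorphic to the solution space of (6).

Let $d\in\mathcal D$. If $a_v=0$, then $v$ belongs to a tight schedule that remains tight without $v$, so $d_v=0$. Put $y_h=d(h)$ for $h\in H$. For every reduced tight schedule we have

$$y_{h(R_i)}=-d(R_i)\qquad(i=0,\dots,m). \tag{7}$$

For $0<i<m$ this holds because $h(R_i)\cup R_i$ is tight, and for $i\in\{0,m\}$ both sides are zero. Thus $y$ increases by $d_v$ along every arc with label $v$, and so $y$ solves (6). By maximality, every variable with a positive coefficient labels an arc. Hence the linear map $d\mapsto y$ is injective.

Conversely, let $y$ solve (6). If $a_v>0$, let $d_v$ be the common increase of $y$ along the arcs with label $v$. Otherwise let $d_v=0$. Summing along the closed walk of a reduced tight schedule $S$ gives $d(S)=0$, so $d\in\mathcal D$. Summing along the part of the walk after $h(R_i)$ gives (7). Hence $y_{h(R_i)}=-d(R_i)=d(h(R_i))$, so $y$ is the image of $d$. □

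For $k=1$ there are no unknowns, and we recover the known fact that maximality suffices. The next corollary is a counterpart, for every $k$, of the description by lifted 5-holes of Waterer et al. [2002].

**Corollary 1** *The facet inducing inequalities with right-hand side $k$ are exactly the sequential liftings of the facet inducing inequalities with right-hand side $k$ of the polytopes $P(K)$ with $|K|\le3k2^k$.*

**Proof.** One direction is Lemma 2. For the other, let $ax\le k$ be facet inducing. Choose $|H|$ equations of (6) that have only the zero solution. Form a collection of reduced tight schedules as follows. For each chosen equation, take two schedules that produce its arcs. For each head, take a schedule that contains it. If $H=\emptyset$, take one arbitrary reduced tight schedule. The union $K$ of these schedules has at most $3k2^k$ variables.

Let $d\in\mathbb R^K$ vanish on all tight schedules contained in $K$, and put $y_h=d(h)$. Since $K$ contains all heads, (7) holds for the schedules in the collection. So $y$ satisfies the chosen equations, and $y=0$. Now (7) gives $d=0$. The restriction of $ax\le k$ to $K$ is therefore facet inducing for $P(K)$.

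Lift the remaining variables with $a_v>0$ in order of nonincreasing start time, and then those with $a_v=0$. Each variable $v$ forms a tight schedule with variables that are already present. If $v=v_i$ in a reduced tight schedule, use $h(R_{i-1})\cup R_{i-1}$ when $i>1$, and the schedule itself when $i=1$. If $a_v=0$, use maximality. Together with validity, this shows that the coefficient given by Lemma 2 is $a_v$. □

### 3.4 Complete schedules

On $P_S$ the constraints (1) are equations. By adding multiples of them, any inequality can be made *normalized*, meaning that $\min_s a_{js}=0$ for every job $j$. Sousa and Wolsey [1992] proved that $\dim P_S=N-n$ if $T\ge\sum_jp_j+p_{\max}$.

**Theorem 4** *Suppose that*

$$T\ge\sum_jp_j+(k+1)p_{\max}\qquad\text{and}\qquad T\ge(4k+1)p_{\max}. \tag{8}$$

*Then the following are equivalent for an inequality $ax\le k$.*

(i) *It is facet inducing for $P_{S^*}$ and is not a multiple of a constraint (1).*

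(ii) *It is normalized, and it induces a facet of $P_S$ that is not induced by a nonnegativity constraint.*

**Proof.** We use a packing observation. Suppose the free time of the machine consists of at most $m+1$ intervals, and its total length exceeds that of a given set of jobs by at least $m(p_{\max}-1)$. Then these jobs fit. Indeed, fill the intervals from left to right and move on whenever the next job does not fit; each move wastes at most $p_{\max}-1$. In particular, by (8), every schedule with at most $k+1$ variables extends to a complete schedule. If the inequality is valid and the schedule is tight, all added variables have coefficient zero.

*(i) implies (ii).* Fix a job $j$. Since the inequality is not a multiple of (1), some reduced tight schedule does not contain $j$. Extending it shows that $j$ has a variable with coefficient zero. So the inequality is normalized. By maximality and extension, every variable belongs to a tight complete schedule. So the induced face of $P_S$ lies in no hyperplane $x_v=0$.

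Let $bx=\beta$ hold for all tight complete schedules. Let $W$ be a reduced tight schedule without job $j$. Call $s$ *free for $W$* if $W\cup\{(j,s)\}$ is a schedule. We claim that $b_{js}$ is the same for all such $s$. It suffices to compare two kinds of pairs $s,s'$.

- If $s'=s+1$, reserve the time used by $W$ and the interval $[s,s+p_j+1]$. At most $k+2$ free intervals remain, and their length exceeds that of the other jobs by $T-\sum_ip_i-1$.
- If $s$ and $s'$ are the left ends of different idle intervals of $W$, reserve the time used by $W$ and both positions of $j$. At most $k+1$ free intervals remain, and the excess is $T-\sum_ip_i-p_j$.

In both cases the other jobs fit, by (8). We obtain two tight complete schedules that differ only in the position of $j$. This proves the claim.

Any two such schedules $W,W'$ have a common free start time. Indeed, each of their at most $2k$ variables excludes at most $2p_{\max}-1$ start times, whereas job $j$ has more than $4kp_{\max}$ start times. By maximality, every $s$ with $a_{js}=0$ is free for some $W$. Hence $b_{js}$ is constant over all $s$ with $a_{js}=0$.

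After subtracting multiples of the equations (1), we may therefore assume that $b_v=0$ whenever $a_v=0$. Extending reduced tight schedules now shows that $b(S)=\beta$ for every tight schedule $S$. By (i), $(b,\beta)$ is a multiple of $(a,k)$. Since $a$ is normalized and nonzero, it is not a combination of the left-hand sides of (1). The face thus has dimension $N-n-1$.

*(ii) implies (i).* A schedule violating the inequality would contain a violating schedule with at most $k+1$ variables, and this would extend to a complete one. So the inequality is valid for $P_{S^*}$.

Let $bx=\beta$ hold for all tight schedules. By (ii), this equation is a multiple of $ax=k$ plus a combination of the equations (1), with multipliers $\gamma_j$, say. For a job $j$, choose $s$ with $a_{js}=0$. The equation $x_{js}=0$ defines a proper face of $P_S$, which by (ii) does not contain our facet. So $(j,s)$ belongs to a tight complete schedule. That schedule remains tight without $(j,s)$, and hence $\gamma_j=b_{js}=0$. The inequality is therefore facet inducing for $P_{S^*}$. Being normalized, it is not a multiple of (1). □

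For $k=2$, Van den Akker et al. assume $T\ge\sum_jp_j+5p_{\max}$. Condition (8) is no more restrictive whenever $\sum_jp_j\ge4p_{\max}$.

## 4 The number of facets

For fixed $k$ there are $O(n^{2^k-1}T^{2^{k+1}-2})$ small tables, so Theorem 3 bounds the number of facets with right-hand side $k$. We now construct instances that attain this bound.

Let $n\ge2^k$, let $Q$ be a positive integer, and put

$$D=5Q,\qquad M=2^{k+3}D,\qquad c_d=M-2^{k-d}D\quad(d=0,\dots,k).$$

Thus $c_0<\dots<c_k<M$. Let $T\ge(k+1)M$.

Binary words of length $d<k$ are called *nodes*, and words of length $k$ are called *leaves*. There are $2^k-1$ nodes, including the empty word. One job, $g$, has processing time $c_k$. The other jobs are divided as evenly as possible into classes $J_\nu$, one for each node $\nu$. If $\nu$ has length $d$, the jobs in $J_\nu$ have processing time $c_d-Q$.

For a word $\omega=\omega_0\dots\omega_k$ of length $k+1$, let $|\omega|$ be its number of ones, and put

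$$\operatorname{val}(\omega)=\sum_i\omega_i2^{k-i},\qquad\theta(\omega)=\sum_i\omega_ic_i=M|\omega|-D\operatorname{val}(\omega).$$

A node or leaf $\nu$ of length $d$ has the *window* $W_\nu=[\theta(\nu0\dots0),\theta(\nu1\dots1)]$, of length $c_d+\dots+c_k$. For a node $\nu$:

- the *early slot* is the first $c_d$ units of $W_\nu$, from $\theta(\nu00\dots0)$ to $\theta(\nu10\dots0)$, and removing it leaves $W_{\nu1}$;
- the *late slot* is the last $c_d$ units of $W_\nu$, from $\theta(\nu01\dots1)$ to $\theta(\nu11\dots1)$, and removing it leaves $W_{\nu0}$.

The slot of a leaf $\sigma$ is its window, from $\theta(\sigma0)$ to $\theta(\sigma1)$.

A *configuration* chooses, for each node $\nu$, a job $j_\nu\in J_\nu$ and two variables $e_\nu,f_\nu$ of this job. They start between $0$ and $Q-1$ units after the beginning of the early slot and the late slot, respectively. Each therefore lies inside its slot.

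We add two *guards* for each node. The guard of $e_\nu$ is the variable of job $g$ that starts one unit before $e_\nu$ finishes. We assign it the slot of the leaf $\nu10\dots0$. The guard of $f_\nu$ is the variable of job $g$ that finishes one unit after $f_\nu$ starts. We assign it the slot of the leaf $\nu01\dots1$. Let $K$ consist of all $e_\nu$, all $f_\nu$, and all guards. The endpoints of each variable in $K$ are within $2Q$ of the endpoints of its slot.

For a leaf $\sigma$, define a set $\Pi_\sigma$ of $k$ variables as follows. For each proper prefix $\nu$ of $\sigma$, it contains $e_\nu$ if the next letter of $\sigma$ is 1, and $f_\nu$ if the next letter is 0. The slots of these variables and $W_\sigma$ partition $W_\emptyset$, so $\Pi_\sigma$ is a schedule. For a node $\nu$ of length $d$ we record three facts.

(F1) For $\sigma=\nu1\dots1$, the window $W_\sigma$ is the last $c_k$ units of $W_\nu$, so it contains the late slot of $\nu$. Hence $\Pi_\sigma\cup\{f_\nu\}$ is a sequence. It contains $e_\nu$, and $j_\nu$ is its only repeated job.

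(F2) For $\sigma=\nu10\dots0$, the window $W_\sigma$ directly follows the early slot of $\nu$. Their union contains the guard of $e_\nu$ and, if $d\le k-2$, the variable $e_{\nu0}$. Replacing $e_\nu$ in $\Pi_\sigma$ by either of these gives a schedule.

(F3) Likewise, for $\sigma=\nu01\dots1$, the variable $f_\nu$ in $\Pi_\sigma$ can be replaced by its guard or, if $d\le k-2$, by $f_{\nu1}$.

**Property 4** *No schedule contained in $K$ has more than $k$ variables.*

**Proof.** We have $M|\omega|-M/4<\theta(\omega)\le M|\omega|$ and $2Q<M/4$. Every slot runs from a word with $i$ ones to a word with $i+1$ ones, for some $i\in\{0,\dots,k\}$. A variable with such a slot has the time $(i+\frac12)M$ in its interior. A schedule $S\subseteq K$ with more than $k$ variables therefore consists of variables $u_0,\dots,u_k$, one for each $i$, in this order.

Let the slot of $u_i$ run from $\theta(\alpha_i)$ to $\theta(\beta_i)$, and call $[\operatorname{val}(\alpha_i),\operatorname{val}(\beta_i)]$ the *range* of $u_i$. Since $u_i$ and $u_{i+1}$ do not overlap, $\theta(\beta_i)-\theta(\alpha_{i+1})\le4Q<D$. As $|\beta_i|=|\alpha_{i+1}|$, it follows that $\operatorname{val}(\alpha_{i+1})\le\operatorname{val}(\beta_i)$. Moreover, $\operatorname{val}(\alpha_0)=0$ and $\operatorname{val}(\beta_k)=2^{k+1}-1$. Hence each unit segment with integral endpoints in $[0,2^{k+1}-1]$ lies in the range of some variable of $S$.

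For a node or leaf $\nu$, consider the unit segment $I_\nu=[\operatorname{val}(\nu01\dots1),\operatorname{val}(\nu10\dots0)]$. The range of a variable whose slot belongs to $\nu'$ can contain $I_\nu$ only if $\nu'$ is a prefix of $\nu$. If $\nu'$ is a proper prefix, then the range of $e_{\nu'}$ contains $I_\nu$ only if the next letter of $\nu$ is 0. The range of $f_{\nu'}$ contains $I_\nu$ only if that letter is 1.

Now descend from the empty word. To cover $I_\emptyset$, the schedule contains $e_\emptyset$ or $f_\emptyset$. It cannot contain both, as they belong to the same job. Append the letter 1 in the first case and 0 in the second. At the word $\nu$ so reached, no variable of $S$ belonging to a proper prefix covers $I_\nu$. Thus $S$ contains a variable whose slot belongs to $\nu$, and we continue in the same way.

We arrive at a leaf $\sigma$ such that $S$ contains $\Pi_\sigma$ and a guard assigned to $\sigma$. Every guard assigned to $\sigma$ overlaps the variable that it guards, and that variable lies in $\Pi_\sigma$. This is a contradiction. □

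**Property 5** *The inequality $\sum_{v\in K}x_v\le k$ is facet inducing for $P(K)$.*

**Proof.** It is valid by Property 4. Let $z\in\mathbb R^K$ vanish on all tight schedules. By (F1), $z$ has the same value on $e_\nu$ and $f_\nu$. By (F2) and (F3), it has that value on their guards as well, and on $e_{\nu0}$ and $f_{\nu1}$ when these exist. So $z$ is constant on $K$. Since $z(\Pi_\sigma)=0$, we get $z=0$. □

By Lemma 2, each configuration yields a facet inducing inequality $ax\le k$ for $P_{S^*}$ with $a_v=1$ for all $v\in K$. We fix one such inequality for each configuration.

**Property 6** *Different configurations yield different facets.*

**Proof.** Distinguish the second configuration by primes. It suffices to find a schedule with $k+1$ variables in $K\cup K'$, because then no valid inequality with right-hand side $k$ has coefficient 1 on both sets.

If $j_\nu\ne j'_\nu$ for some $\nu$, take $\Pi_\sigma\cup\{f'_\nu\}$ with $\sigma=\nu1\dots1$, as in (F1).

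Otherwise some start time differs. Suppose $e_\nu\ne e'_\nu$, and say $e'_\nu$ finishes earlier. Then the guard of $e_\nu$ does not overlap $e'_\nu$. By (F2), it can be added to $\Pi'_\sigma$ for $\sigma=\nu10\dots0$. If $f_\nu\ne f'_\nu$, say $f'_\nu$ starts later, then by (F3) the guard of $f_\nu$ can be added to $\Pi'_\sigma$ for $\sigma=\nu01\dots1$. □

**Theorem 5** *Fix $k\ge1$. For $n\ge2^k$ and $T\ge40(k+1)2^k$, the maximum number of facets of $P_{S^*}$ with right-hand side $k$, over all processing times $p_1,\dots,p_n\le T$, is*

$$\Theta\big(n^{2^k-1}\,T^{2^{k+1}-2}\big),$$

*where the implied constants depend only on $k$. Neither the bound $2^k-1$ in Theorems 1–3 nor the bound $2^{k+1}-2$ in Theorems 2 and 3 can be reduced.*

**Proof.** The upper bound follows from Theorem 3. By Property 6, the instance above has at least

$$\Big\lfloor\frac{n-1}{2^k-1}\Big\rfloor^{2^k-1}Q^{2^{k+1}-2} \tag{9}$$

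facets with right-hand side $k$. Choosing $Q=\lfloor T/(40(k+1)2^k)\rfloor$ gives the lower bound.

For these facets, (F1) shows that all $2^k-1$ jobs $j_\nu$ are critical. They must therefore belong to the set $Z$ in Theorem 1. By Property 2, they must also be special in any table for the facet. Finally, for fixed $n$, tables with fewer than $2^{k+1}-2$ rows give only $O(T^{2^{k+1}-3})$ inequalities. This is less than (9) for large $T$. □

**Remark.** The maximum in Theorem 5 includes instances with $T<\sum_jp_j$. The bound (9), however, holds for every $T\ge(k+1)M$. If (8) also holds, then by Theorem 4 it applies to $P_S$, which thus has $\Omega(n^{2^k-1}p_{\max}^{2^{k+1}-2})$ such facets. For fixed $n$ we can satisfy (8) with $T=O(Q)$. The numbers of special jobs and time points are therefore optimal for long horizons too. We do not determine the joint order in $n$ and $T$ under the restriction $T\ge\sum_jp_j$.

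## 5 Separation

Let $\tilde x\ge0$ be a rational point with $q\ge1$ nonzero components. As in the algorithms of Van den Akker et al., the search for a violated inequality can be guided by these components.

**Theorem 6** *Fix $k\ge1$.*

(a) *All facet inducing inequalities of $P_{S^*}$ with right-hand side at most $k$ can be listed, and hence separated, in time polynomial in $n$ and $T$ (and in the encoding length of $\tilde x$).*

(b) *A valid inequality $ax\le k$ that maximizes $a\tilde x$ can be found by evaluating $O(n^{2^k-1}q^{2^{k+1}-2})$ tables.*

(c) *There is a linear program with $O(n^{2^k}T)$ variables and constraints whose projection onto the $x$-space contains $P_{S^*}$ and satisfies all valid inequalities with right-hand side at most $k$.*

**Proof.** (a) For each right-hand side up to $k$, enumerate the small tables and compute (3). Conditions (b) and (c) of Theorem 3 can be checked by enumerating the schedules with at most $k+1$ variables.

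(b) Take an optimal inequality, and set its coefficients to zero outside the support of $\tilde x$. By Theorem 2, the result is dominated by the inequality of a small table whose time points are completion times of variables in that support. All table inequalities are valid, so it suffices to take the best of these.

(c) For $Z\subseteq J$, form an acyclic network with nodes $(t,A)$, where $0\le t\le T$ and $A\subseteq Z$. It has idle arcs from $(t,A)$ to $(t+1,A)$. For each variable $(j,s)$ with $j\notin A$, it has an arc from $(s,A)$ to $(s+p_j,A+j)$. The paths from $(0,\emptyset)$ to the nodes $(T,A)$ correspond to the $Z$-sequences. Unit flows therefore describe the convex hull of the $Z$-sequences with $O(2^{|Z|}nT)$ variables and constraints, where $x_{js}$ is the total flow on the arcs of $(j,s)$. Intersect these polytopes over all $Z$ of size $\min\{n,2^k-1\}$, and apply Theorem 1. □

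Thus the facets with right-hand side $k$ may number on the order of $T^{2^{k+1}-2}$, yet all are implied by a formulation whose size is linear in $T$.

## 6 Related research and conclusions

The closest results are those of Van den Akker et al. [1999] and Waterer et al. [2002]. The notion of maximality, the passage from partial to complete schedules, and the restriction of separation to the support of $\tilde x$ all follow the former paper. For $k\le2$, both papers list the possible patterns explicitly. Theorem 3 instead gives one formula and one test for all $k$, and we have not tabulated the patterns for $k=3$. Further classes of inequalities, for unrelated parallel machines, are given by Berghman and Spieksma [2015] and Berghman, Spieksma, and T'kindt [2021].

Several tools come from other areas. The selection of rows in Theorem 2 is an instance of the representative families of Monien [1985] and Marx [2009]. Bounding the number of essential points through set pairs is the method of Tuza [1985]. Balogh, Das, Delcourt, Liu, and Sharifzadeh [2015] and Nagy and Patkós [2015] used set pairs to count maximal intersecting families, a problem analogous to counting maximal inequalities. The proof of Property 5 is the critical-edge argument of Chvátal [1975].

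The networks in Theorem 6(c) are state-space relaxations of the kind used by Abdul-Razaq and Potts [1988] and Tanaka, Fujikuma, and Araki [2009]. Theorem 1 shows how many jobs such a relaxation must track to imply a given inequality with right-hand side $k$. For fixed $k$, a semidefinite relaxation of polynomial size implying these inequalities already follows from the results of Lovász and Schrijver [1991] on stable sets. That approach does not describe, count, or separate the individual facets.

Our algorithms are polynomial only for fixed $k$, with exponents that grow exponentially in $k$, and we have not tested them computationally. Theorem 5 shows that this growth is unavoidable for any method that lists the facets. We do not know whether exact separation can be done substantially faster.
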